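# Quantile density estimation under measurement error: minimax rates at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the quantile density $g$ of a law on $[0,1]$ from observations with additive errors of known law and known scale $\sigma\in[0,1]$. We do not assume that $g$ is bounded away from zero. We consider a class of ordinary smooth errors of order $\beta>1$, $\beta\neq3/2$, which contains the Laplace law and the Gamma laws of these orders. We determine the order of the minimax $\mathbb L_p$ risk, $1\le p\le2$, uniformly in $\sigma$, over Besov balls $B^s_{r,q}$ with $s>1/2$, $r\ge2$ and large enough radius. Given an upper bound on $g$, one estimator attains this order for all $s$ below a fixed integer, with no logarithmic loss. From exact data, $g$ can be estimated as fast as a density, but it tolerates polynomially less noise. For Gaussian errors of polynomially small scale, we determine the exponent of the minimax risk.

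*Keywords:* Quantile density, Deconvolution, Minimax rates, Adaptive estimation

*2010 MSC:* 62G07, 62G20

## 1. Introduction

**Motivation.** The quantile density determines the asymptotic variance of sample quantiles and the hazard quantile function. Chesneau, Dewan and Doosti [6] showed that, under a Hölder condition, wavelet estimators recover it at the rates of ordinary density estimation. This suggests that the two problems are equally difficult. But data are seldom exact, and a rate is only useful if it survives small recording errors. We determine how much error it survives, and which rate replaces it beyond that point. The answers differ from those for a density.

**On the quantile function.** Let $X$ take values in $[0,1]$ and have an absolutely continuous quantile function $Q$. Its quantile density is $g=Q'$. We observe

$$Y_i=X_i+\sigma\xi_i,\qquad X_i=Q(U_i),\qquad i=1,\dots,n, \tag{1.1}$$

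where the $U_i$ are uniform on $[0,1]$, the $\xi_i$ are copies of an error $\xi$, and all are independent. The law of $\xi$ and the level $\sigma\in[0,1]$ are known, and $\sigma$ may depend on $n$. The model of [6] is the case $\sigma=0$.

As in [6], we put no positive lower bound on $g$. Small values are common: two of the examples studied there have $g(u)=(\pi/2)\sin(\pi u)$ and $g(u)=u^6+(1-u)^6$. Where $g$ is close to $A$, a detail of width $h$ occupies a length of only $Ah$ on the axis of the data. The peaks of the distribution are therefore both the easiest regions without noise and the first ones that noise blurs.

**Overview of previous works.** For exact data, kernel estimators of $g$ are studied in [13, 18, 23], wavelet estimators in [6] and local polynomial estimators in [17].

Density deconvolution goes back to [5, 14]. Suppose that the density has smoothness $s$ and that the characteristic function of $\xi$ decays like $|t|^{-\beta}$. The kernel estimator with bandwidth $h$ then has an error of order at most

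$$h^s+(nh)^{-1/2}(1+\sigma/h)^\beta$$

(see [9] for small $\sigma$). So the noise is harmless when $\sigma\le n^{-1/(2s+1)}$, and the rate for $\sigma=1$ is $n^{-s/(2s+2\beta+1)}$.

Individual quantiles are estimated from noisy data in [15, 7]. There the smoothness assumptions bear on the density, which is bounded, so that $g$ is bounded away from zero. The whole function $Q$ is estimated without smoothness assumptions in [8, 21], and under vanishing supersmooth noise in [11]. The related problem of a smooth monotone link is considered in [4]. These works do not treat $Q'$.

**Contributions.** Set $\nu=\max(2,2\beta-1)$ and

$$\varphi_n(\sigma)=n^{-\frac{s}{2s+1}}+\min\left\{\Big(\frac{\sigma^{2\beta}}{n}\Big)^{\frac{s}{2\beta s+2\beta+1}},\ \Big(\frac{\sigma^{\nu}}{n}\Big)^{\frac{s}{\nu s+2\beta+1}}\right\}. \tag{1.2}$$

We prove that $\varphi_n(\sigma)$ is the minimax rate for $g$, uniformly in $\sigma\in[0,1]$. This holds for the $\mathbb L_p$ risk with $1\le p\le2$, over Besov balls with $s>1/2$, $r\ge2$ and large enough radius. The errors must satisfy (A1) and (A2) below with $\beta>1$, $\beta\ne3/2$. In this setting, there are two main consequences.

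- The rate of exact data is lost at a noise level polynomially smaller than $n^{-1/(2s+1)}$. For $s=2$ and Laplace errors, this level is $n^{-2/5}$ instead of $n^{-1/5}$.
- At a fixed noise level, there is a transition at $\beta=3/2$. Below it, the rate is that of density deconvolution. Above it, the rate is slower, and its exponent stays below $1/(2\beta-1)$ however smooth $g$ is.

The upper bound rests on an oracle inequality for recovering the empirical quantile function of the unobserved $X_i$. It holds for arbitrary $X_i\in[0,1]$.

Our estimator belongs to the family of procedures built from robust tests [2, 1], and its resolution is chosen by Lepski's rule [19]. Two ideas have precedents in finite mixtures: exploiting the small number of crossings of two distribution functions [25], and using clustered mass as a least favourable case [16].

**Paper organization.** Section 2 defines the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

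## 2. Estimators

**Assumptions on the errors.** Let $f_\xi$ be the density of $\xi$, let $\kappa(t)=\mathbb E(e^{it\xi})$, and let $\beta>1$. The first assumption is used for the upper bounds and the second for the lower bound.

**(A1)** The density $f_\xi$ is bounded and $\mathbb E(e^{c|\xi|})<\infty$ for some $c>0$. The function $\kappa$ has no zero, and $|(1/\kappa)^{(l)}(t)|\le C(1+|t|)^{\beta-l}$ for $l=0,1$.

**(A2)** We have $|\kappa(t)|\le C(1+|t|)^{-\beta}$, and $0$ is in the support of $\xi$. For some integer $\ell\ge\beta$, $f_\xi$ is of class $C^\ell$ outside $0$ and, for each $\varepsilon>0$,

$$|f_\xi^{(\ell)}(y)|\le C_\varepsilon\,\mathbb P(|\xi-y|\le\varepsilon),\qquad |y|\ge\varepsilon .$$

Both hold for the Laplace law, with $\beta=2$, and for the Gamma law of shape $\beta$. The Gaussian law satisfies (A2) for every $\beta$.

**Piecewise polynomials.** Fix an integer $N\ge1$. Let $\mathcal D_j$ be the family of closed dyadic subintervals of $[0,1]$ of length $h=2^{-j}$. We use the resolutions

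$$\mathcal J=\{j;\ n^{c_0}\le2^j\le\sqrt n\},\qquad c_0=1/(\nu N+2\beta+1).$$

Let $\mathcal M_j$ be the set of continuous nondecreasing functions from $[0,1]$ to $[0,1]$ that are polynomials of degree at most $N$ on each $I\in\mathcal D_j$. Fix a finite $1/n$-net $\mathcal N_j\subset\mathcal M_j$ for the uniform norm. Define

$$a(h)=(nh)^{-1/2}+\sigma\min_{v\in\{2\beta,\nu\}}(nh^{2\beta+1})^{-1/v},\qquad a_j=a(2^{-j}),\qquad\Delta_j=2^{-j}a_j .$$

Note that $\Delta_j\ge\sqrt{h/n}\ge1/n$ for $j\in\mathcal J$.

**Ramp functionals and their estimators.** Let $\phi$ be a $C^\infty$ probability density supported in $[-1/16,1/16]$. For $D>0$ and a finite union $J$ of bounded intervals, the ramp $H=H_{J,D}$ is defined by

$$H(-\infty)=0,\qquad H'=\mathbf 1_J*D^{-1}\phi(\cdot/D).$$

It is nondecreasing and 1-Lipschitz. Let $Q_n$ be the empirical quantile function of $X_1,\dots,X_n$, and put

$$\mu_n(H)=\frac1n\sum_{i=1}^nH(X_i)=\int_0^1H(Q_n(u))\,du .$$

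With $\mathcal Ff(t)=\int e^{-itx}f(x)dx$, we estimate $\mu_n(H)$ by

$$\hat\mu(H)=\frac1n\sum_{i=1}^n(H+\Lambda)(Y_i),\qquad \mathcal F\Lambda(t)=\mathcal F(H')(t)\,\frac{1/\kappa(\sigma t)-1}{it}. \tag{2.1}$$

**Comparison of two candidates.** Divide each $I\in\mathcal D_j$ into $4N^2$ equal closed *cells*. There are $m=4N^22^j$ cells in all.

Let $P_1,P_2\in\mathcal M_j$. For $I\in\mathcal D_j$, put $D_I=\sup_I|P_2-P_1|$ and let $c_I$ be the leftmost cell of $I$ in which this supremum is attained. Markov's inequality for polynomials gives $|(P_2-P_1)'|\le2N^2D_I/h$ on $I$. Hence $|P_2-P_1|\ge D_I/2$ throughout $c_I$.

A *level* is a number $D=2^l\Delta_j$, where $l\ge0$ is an integer. At level $D$, we *select* the cells $c_I$ for which $2D\le D_I<4D$ and $P_2>P_1$ on $c_I$. On a selected cell,

$$D\le P_2-P_1\le4D. \tag{2.2}$$

To a selected cell $[u_1,u_2]$ we associate the smallest interval with endpoints in $(D/8)\mathbb Z$ that contains $[P_1(u_1)+3D/8,\ P_1(u_2)+5D/8]$. Let $J$ be the union of these intervals, and set

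$$H_D=H_{J,D},\qquad\theta_D=\frac12\int_0^1\big\{H_D(P_1+D/8)+H_D(P_2-D/8)\big\}\,du .$$

Summing over the levels with at least one selected cell, we define

$$S(P_1,P_2)=\sum_DD\,\big(\hat\mu(H_D)-\theta_D\big),\qquad T(P_1,P_2)=S(P_1,P_2)-S(P_2,P_1).$$

Large values of $T(P_1,P_2)$ are evidence for $P_2$ against $P_1$.

**Fixed-resolution estimator.** With ties broken in a fixed order, let

$$\hat Q_j=\operatorname*{argmin}_{P\in\mathcal N_j}\ \max_{P_2\in\mathcal N_j}T(P,P_2),\qquad\hat g_j=\hat Q_j' . \tag{2.3}$$

**Adaptive estimator.** For a constant $K>0$, let $\hat g=\hat g_{\hat\jmath}$, where

$$\hat\jmath=\min\{j\in\mathcal J;\ \|\hat g_j-\hat g_l\|_2\le Ka_l\text{ for all }l\in\mathcal J,\ l>j\}. \tag{2.4}$$

**Remark 2.1.** These estimators serve to identify the minimax risk. We do not claim that the finite search in (2.3) can be done in polynomial time.

**Besov balls.** For $0<s<N$ and $r,q\in[1,\infty]$, let

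$$\|g\|_{B^s_{r,q}}=\|g\|_r+\big\|\big(2^{js}\omega_N(g,2^{-j})_r\big)_{j\ge0}\big\|_{\ell_q},$$

where $\omega_N$ is the modulus of smoothness of order $N$ on $[0,1]$. Different choices of $N>s$ give equivalent norms. We denote by $\mathcal G^s_{r,q}(M)$ the set of laws on $[0,1]$ whose quantile density has norm at most $M$.

If $s>1/2$ and $r\ge2$, these quantile densities are continuous and uniformly bounded. They also lie in a ball of $B^{s'}_{2,\infty}$ for each $0<s'\le s$ (see [10]).

## 3. Theoretical results

### 3.1. Upper bounds

The first result needs no assumption on the law of $X$ other than its support.

**Theorem 3.1.** *Suppose that (A1) holds with $\beta>1$, $\beta\ne3/2$. There is a constant $C$, depending only on $N$ and the law of $\xi$, with the following property. For all $\sigma\in[0,1]$ and all values $X_1,\dots,X_n\in[0,1]$, with conditional probability at least $1-Cn^{-2}$,*

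$$\|\hat Q_j-Q_n\|_2\le C\Big(\inf_{P\in\mathcal M_j}\|P-Q_n\|_2+\Delta_j\Big)\qquad\text{for all }j\in\mathcal J .$$

It is important that the target is $Q_n$. The difference $Q_n-Q$ has size $n^{-1/2}$, which is too large to be differentiated at resolution $j$. But it is nearly constant on each $I\in\mathcal D_j$, and constants do not affect $\hat g_j$.

**Theorem 3.2.** *Suppose that (A1) holds with $\beta>1$, $\beta\ne3/2$. Let $1/2<s<N$, $r\ge2$, $q\ge1$ and $M>0$, and let $\bar g$ be a bound for $\|g\|_\infty$ over $\mathcal G^s_{r,q}(M)$. Take $K\ge K_0(1+\bar g)$ in (2.4), where $K_0$ is a constant depending only on $N$ and the law of $\xi$. Then there exist $C$ and $n_0$ such that, for all $n\ge n_0$ and $\sigma\in[0,1]$,*

$$\sup_{\mathcal G^s_{r,q}(M)}\mathbb E\big(\|\hat g-g\|_2^2\big)\le C\varphi_n(\sigma)^2 .$$

The estimator does not use $s$, $r$ or $q$. For $\sigma=0$ and $p\le2\le r$, it attains the rate of [6, Theorem 3.3] adaptively, without the additional Hölder condition imposed there.

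### 3.2. Lower bound and minimax rates

**Theorem 3.3.** *Suppose that (A2) holds with $\beta>1$. Let $0<s<N$ and $r,q\ge1$. There exist $M_0$, $c>0$ and $n_0$ such that, for all $M\ge M_0$, $n\ge n_0$ and $\sigma\in[0,1]$,*

$$\inf_{\tilde g}\ \sup_{\mathcal G^s_{r,q}(M)}\mathbb E\big(\|\tilde g-g\|_1\big)\ge c\,\varphi_n(\sigma),$$

*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

The proof only uses laws with a positive $C^\infty$ density on $[0,1]$. Write

$$\mathcal R_n(\sigma)=\inf_{\tilde g}\sup_{\mathcal G^s_{r,q}(M)}\big(\mathbb E\|\tilde g-g\|_p^p\big)^{1/p}.$$

In both corollaries, we assume that $1\le p\le2\le r$, $q\ge1$, $1/2<s<N$ and $M\ge M_0$.

**Corollary 3.1.** *Suppose that (A1) and (A2) hold with the same $\beta>1$, $\beta\ne3/2$. Then $\mathcal R_n(\sigma)\asymp\varphi_n(\sigma)$ as $n\to\infty$, uniformly in $\sigma\in[0,1]$. In particular, $\mathcal R_n(\sigma_n)=O(n^{-s/(2s+1)})$ if and only if $\sigma_n=O(n^{-\vartheta/(2s+1)})$, where*

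$$\vartheta=\begin{cases}1+s-s/\beta,&s\le\beta,\\ s-2(s-\beta)/\nu,&s\ge\beta.\end{cases}$$

We always have $\vartheta>1$, whereas a density tolerates the noise level corresponding to $\vartheta=1$. The minimum in (1.2) is given by its first term when $\sigma\le n^{-s/(2\beta+1)}$, and by its second term otherwise.

**Corollary 3.2.** *Suppose that $\xi$ is standard Gaussian and $\sigma=n^{-\tau}$ with $\tau>0$ fixed. Then*

$$\mathcal R_n(\sigma)=n^{-\min\left(\frac s{2s+1},\ \frac{\tau s}{s+1}\right)+o(1)} .$$

*This exponent is attained by an estimator that treats the $Y_i$ as exact data, at a resolution depending on $s$ and $\tau$.*

**Remark 3.1.** If (A1) holds for some $\beta$, it holds for all larger values. So for $\beta=3/2$ the two bounds still agree up to a factor $n^\varepsilon$, for every $\varepsilon>0$. We do not determine the rates for $p>2$, $r<2$, $s\le1/2$ or $\beta\le1$.

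## 4. Examples

Table 1 evaluates the corollaries for $s=2$, where exact data give the rate $n^{-2/5}$. For a density, this rate is preserved up to $\sigma=n^{-1/5}$ for each of these error laws.

Table 1: Minimax rates for $s=2$. The Gaussian entries hold up to factors $n^{o(1)}$.

| Errors | Largest harmless $\sigma$ | Rate at $\sigma=n^{-1/5}$ | Rate at $\sigma=1$ | Density rate at $\sigma=1$ |
|---|---|---|---|---|
| Gamma, $\beta=5/4$ | $n^{-1/4}$ | $n^{-28/75}$ | $n^{-4/15}$ | $n^{-4/15}$ |
| Laplace, $\beta=2$ | $n^{-2/5}$ | $n^{-16/55}$ | $n^{-2/11}$ | $n^{-2/9}$ |
| Gamma, $\beta=4$ | $n^{-1/2}$ | $n^{-24/115}$ | $n^{-2/23}$ | $n^{-2/13}$ |
| Gaussian | $n^{-3/5}$ | $n^{-2/15}$ | not covered | logarithmic |

The first row shows that the two problems can have the same rate both without noise and at fixed noise, and yet differ in between. The last row shows that Gaussian errors much smaller than $n^{-1/2}$ can slow down every estimator of $g$.

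## 5. Proofs

The letters $c$ and $C$ stand for positive constants, not always the same, which never depend on $n$, $\sigma$ or $j$. We write $\mathbb P_X$ for probability given $X_1,\dots,X_n$, and

$$h=2^{-j},\qquad\eta=2\beta-\nu=\min(1,2\beta-2),\qquad\gamma=1-1/\beta .$$

Thus $0<\gamma\le\eta$. At a level with $k$ selected cells, $w=k/m$ denotes their total length.

### 5.1. Auxiliary results

Lemmas 5.1 and 5.3 assume (A1) with $\beta>1$, $\beta\neq3/2$.

**Lemma 5.1.** *Let $J$ be a union of $k\ge1$ bounded intervals and $H=H_{J,D}$. Put*

$$z=1+\sigma/D,\qquad V=\sigma^2z^{2\beta-2}\min(1,k/z)^\eta,\qquad B=\sigma z^{\beta-1}.$$

*Then, for all $y>0$,*

$$\mathbb P_X\Big(|\hat\mu(H)-\mu_n(H)|>C\big(\sqrt{Vy/n}+By/n\big)\Big)\le2e^{-y}.$$

**Lemma 5.2.** *Let $P_1,P_2\in\mathcal M_j$, let $D$ be a level with at least one selected cell, and put $e_i=\int_0^1(|Q_n-P_i|-D/8)_+\,du$. Then*

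$$\frac{wD}{16}-e_2\le\mu_n(H_D)-\theta_D\le-\frac{wD}{16}+e_1 .$$

**Lemma 5.3.** *Let $j\in\mathcal J$, and let $P^*\in\mathcal M_j$ depend only on $X_1,\dots,X_n$. The following holds with $\mathbb P_X$-probability at least $1-Cn^{-3}$. For every $P\in\mathcal M_j$ and every level $D=t\Delta_j$, the ramps built from $(P^*,P)$ and from $(P,P^*)$ satisfy*

$$D\,|\hat\mu(H_D)-\mu_n(H_D)|\le\frac{wD^2}{32}+C\Delta_j^2\,t^{-\gamma/3}.$$

**Lemma 5.4.** *Let $c_0>0$ be any fixed number and $1/2<s<N$. Let the law of $X$ belong to $\mathcal G^s_{2,\infty}(M)$. For large $n$, there is an event depending only on the $U_i$, of probability at least $1-Cn^{-2}$, on which the following holds. For each $j$ with $n^{c_0}\le2^j\le\sqrt n$, there are $P^\circ\in\mathcal M_j$ and a possibly discontinuous piecewise polynomial $\tilde P$ of degree at most $N$ on $\mathcal D_j$ such that*

$$\|\tilde P'-g\|_2\le C_Mh^s,$$

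$$\|\tilde P-Q_n\|_2+\|P^\circ-Q_n\|_2\le C_Mh^{s+1}+C(1+\|g\|_\infty)\sqrt{h/n}.$$

*Here derivatives are taken piecewise, $C$ depends only on $c_0$, and $C_M$ depends only on $s$, $N$ and $M$.*

For the last lemma, let $\Psi$ be a $C^\infty$ function with compact support in $(0,1)$ such that $\psi=\Psi^{(\ell)}$ has $\|\psi\|_\infty=1$. Put $\bar f(y)=\mathbb P(|\xi-y|\le1/10)$.

**Lemma 5.5.** *Under (A2), for $0<\delta\le1/40$ and with the convention $0/0=0$,*

$$\int\frac{(f_\xi*\psi(\cdot/\delta))^2(y)}{\bar f(y)}\,dy\le C\delta^{2\beta+1}.$$

### 5.2. Proofs of the auxiliary results

**Proof of Lemma 5.1.** The case $\sigma=0$ is trivial, so let $\sigma>0$. The function $x\mapsto\mathbb E H(x+\sigma\xi)-H(x)$ has Fourier transform $\mathcal F(H')(t)(\kappa(\sigma t)-1)/(it)$. By (2.1), the transform of $x\mapsto\mathbb E\Lambda(x+\sigma\xi)$ is the opposite of this. Both functions are continuous, so

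$$\mathbb E(H+\Lambda)(x+\sigma\xi)=H(x)\qquad\text{for all }x. \tag{5.1}$$

Let $G(t)=(1/\kappa(t)-1)/(it)$. By (A1), $G$ is of class $C^1$ and

$$|G(t)|+(1+|t|)|G'(t)|\le C(1+|t|)^{\beta-1}.$$

Take a smooth dyadic partition of unity $(\Theta_l)_{l\ge0}$. Here $\Theta_0$ is supported in $[-2,2]$, and $\Theta_l=\Theta(2^{-l}\cdot)$ is supported in $\{2^{l-1}\le|t|\le2^{l+1}\}$ for $l\ge1$. Then $\Lambda=\sigma\sum_l\Lambda_l$, where

$$\mathcal F\Lambda_l(t)=\mathcal F\mathbf 1_J(t)\,G_l(\sigma t),\qquad G_l(t)=\Theta_l(t)G(t)\,\mathcal F\phi(Dt/\sigma).$$

We use the elementary inequality $\|\mathcal F^{-1}f\|_1\le C\|f\|_2^{1/2}\|f'\|_2^{1/2}$, whose left side is unchanged by dilations of $f$. Applied to $\Theta_0G$, it gives $\|\Lambda_0\|_\infty\le C$, because $0\le H'\le1$.

For $l\ge1$, the rapid decay of $\mathcal F\phi$ and its derivative gives

$$|G_l|+2^l|G_l'|\le C\pi_l,\qquad\pi_l=2^{l(\beta-1)}\min(1,z2^{-l})^\beta .$$

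Hence the inverse transforms of $G_l(t)$ and $G_l(t)/(it)$ have $\mathbb L_1$ norms at most $C\pi_l$ and $C2^{-l}\pi_l$. The derivative of $\mathbf 1_J$ is a measure of total variation at most $2k$. Therefore

$$\|\Lambda_l\|_\infty\le C\pi_l,\qquad\|\Lambda_l\|_1\le Ck\sigma2^{-l}\pi_l .$$

The density of $x+\sigma\xi$ is at most $C/\sigma$. It follows that, for every $x$,

$$\big(\mathbb E|\Lambda_l(x+\sigma\xi)|^2\big)^{1/2}\le C\pi_l\min\big(1,\sqrt{k2^{-l}}\big).$$

We now sum over $l$. Since $\beta>1$, we have $\sum_l\pi_l\le Cz^{\beta-1}$. Moreover,

$$\sum_{l\ge1}\pi_l\min\big(1,\sqrt{k2^{-l}}\big)\le\begin{cases}C\sqrt k\,z^{\beta-3/2},&\beta>3/2,\\ Ck^{\beta-1},&1<\beta<3/2.\end{cases}$$

In both cases the square of the right side is $Cz^{2\beta-2}(k/z)^\eta$. As $B\ge\sigma$ and $V\ge\sigma^2$, we obtain

$$\|\Lambda\|_\infty\le CB,\qquad\sup_x\mathbb E\Lambda(x+\sigma\xi)^2\le CV .$$

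Given the $X_i$, the variables $(H+\Lambda)(Y_i)-H(X_i)$ are independent, and they are centred by (5.1). They are bounded in absolute value by $\sigma|\xi_i|+|\Lambda(Y_i)|$. By (A1), their absolute moments of order $l\ge2$ are at most $l!\,CV(CB)^{l-2}$. Bernstein's inequality under this moment condition [3, Theorem 2.10] gives the result. □

**Proof of Lemma 5.2.** Let $x$ be in the support of $H_D'$. By construction, for some selected cell $[u_1,u_2]$,

$$P_1(u_1)+3D/16\le x\le P_1(u_2)+13D/16 .$$

Since $P_1$ is continuous, this cell contains a point $u_0$ with $x-P_1(u_0)\in[3D/16,13D/16]$. By (2.2),

$$P_1(u_0)+D/8<x<P_2(u_0)-D/8 .$$

By monotonicity, the first inequality persists for $u\le u_0$ and the second for $u\ge u_0$. So there is no $u$ for which $P_2(u)-D/8\le x\le P_1(u)+D/8$. Consequently,

$$H_D(P_2(u)-D/8)-H_D(P_1(u)+D/8)\ge0\qquad\text{for all }u\in[0,1].$$

If $u$ is in a selected cell, then $H_D'=1$ on $[P_1(u)+7D/16,\ P_1(u)+9D/16]$, and this difference is at least $D/8$. Integrating over $u$, we get

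$$\int_0^1H_D(P_1+D/8)\,du\le\theta_D-\frac{wD}{16},\qquad\int_0^1H_D(P_2-D/8)\,du\ge\theta_D+\frac{wD}{16}.$$

Finally, $H_D$ is nondecreasing and 1-Lipschitz, so

$$\int_0^1H_D(P_2-D/8)\,du-e_2\le\mu_n(H_D)\le\int_0^1H_D(P_1+D/8)\,du+e_1 .$$

The lemma follows. □

**Proof of Lemma 5.3.** *Counting the ramps.* Fix $D$ and $k$. On a selected cell $[u_1,u_2]$ we have $|P-P^*|\le4D$. So the endpoints of the associated interval are multiples of $D/8$ lying within $5D$ of $P^*(u_1)$ and $P^*(u_2)$. As $P$ varies, at most $\binom mk81^{2k}$ ramps can therefore occur.

Put $L=\ln(e/w)$. Then $\binom mk\le e^{kL}$ and $kL\ge\ln m\ge c_0\ln n$. Apply Lemma 5.1 to each ramp with $y=C_*kL$. If $C_*$ is large enough, the total failure probability for this $D$ and $k$ is at most $2n^{-4}$. There are $O(\sqrt n)$ values of $k$ and $O(\ln n)$ levels below $1$. Hence, with probability at least $1-Cn^{-3}$, all these ramps satisfy

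$$|\hat\mu(H_D)-\mu_n(H_D)|\le C\Big(\sqrt{\frac{VwL}{nh}}+\frac{BwL}{nh}\Big). \tag{5.2}$$

*Bounding $V$ and $B$.* Write $\Delta=\Delta_j$ and $\epsilon=h\min_{v\in\{2\beta,\nu\}}(nh^{2\beta+1})^{-1/v}$. Then $\sigma\epsilon\le\Delta$ and

$$\frac1{nh}=\epsilon^{2\beta}\max(1,h/\epsilon)^\eta. \tag{5.3}$$

Since $nh^2\ge1$, (5.3) gives $\max(\epsilon,h)\le h^{1/(2\beta)}$. Also $z\le2\max(1,1/(t\epsilon))$, and $V$ is nondecreasing in $z$. Thus

$$V\le C\sigma^2\big\{1+(t\epsilon)^{2-2\beta}\min(1,kt\epsilon)^\eta\big\}.$$

We now use (5.3), the inequality $\eta\le2\beta-2$ and the relation $h\le kh=4N^2w$:

$$\begin{aligned}\frac V{nh}&\le C\Delta^2\big\{\max(\epsilon,h)^{2\beta-2}+t^{2-2\beta}\max(1,kht)^\eta\big\}\\&\le C\Delta^2\big\{h^\gamma+t^{2-2\beta}+(kh)^\eta\big\}\le C\Delta^2(t^{-\gamma}+w^\gamma).\end{aligned}$$

Similarly, $z\le2/\epsilon$ and $\eta\le\beta$ give

$$\frac B{nh}\le C\Delta\max(\epsilon,h)^\beta\le C\Delta\sqrt h .$$

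As $L\sqrt h\le C$, (5.2) becomes

$$D\,|\hat\mu(H_D)-\mu_n(H_D)|\le\Delta^2(R+Ctw),\qquad R=Ct\sqrt{wL(t^{-\gamma}+w^\gamma)} .$$

*Conclusion.* We must show that $R+Ctw\le t^2w/32+C't^{-\gamma/3}$. This is clear for bounded $t$, so let $t$ be large. Then $Ctw\le t^2w/64$, and there are three cases for $R$.

- If $w\ge1/t$, then $R\le Ct^2w\sqrt{\ln(et)/t}\le t^2w/64$.
- If $t^{-3}\le w<1/t$, the arithmetic–geometric mean inequality gives $R\le t^2w/64+Ct^{-\gamma}\ln(et^3)$.
- If $w<t^{-3}$, then $R\le Ct^{-1/2}\sqrt{\ln(et^3)}$, because $w\ln(e/w)$ is increasing on $(0,1]$.

The required bound holds in each case. □

**Proof of Lemma 5.4.** *Approximation of $g$.* For $I\in\mathcal D_j$, let $R_I$ be a best uniform approximation of $g$ on $I$ by polynomials of degree less than $N$, and let $E_I$ be its error.

Whitney's theorem provides piecewise polynomials $S_l$ of degree less than $N$ on $\mathcal D_l$ with $\|g-S_l\|_2\le C\omega_N(g,2^{-l})_2$ (see [10, Chapter 12]). By equivalence of norms on polynomials, for $l\ge j$,

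$$\Big(\sum_{I\in\mathcal D_j}\operatorname*{ess\,sup}_I|S_{l+1}-S_l|^2\Big)^{1/2}\le C2^{l/2}\|S_{l+1}-S_l\|_2\le C_M2^{l(1/2-s)}.$$

Summing over $l\ge j$ gives

$$\Big(\sum_IhE_I^2\Big)^{1/2}\le C_Mh^s. \tag{5.4}$$

Fix $s'$ with $1/2<s'<\min(s,1)$. The same argument with piecewise constants gives

$$\Big(\sum_Ih\,(\operatorname{osc}_Ig)^2\Big)^{1/2}\le C_Mh^{s'}, \tag{5.5}$$

where $\operatorname{osc}_I$ denotes the supremum minus the infimum on $I$.

*The uniform quantile process.* Let $d(u)=U_{(\lceil nu\rceil)}-u$, with $U_{(0)}=0$. We may take $Q_n(u)=Q(u+d(u))$. By the Dvoretzky–Kiefer–Wolfowitz inequality [12, 20],

$$\|d\|_\infty\le b:=\sqrt{2\ln n/n}$$

with probability at least $1-2n^{-4}$.

Represent $U_{(i)}$ as $Z_i/Z_{n+1}$, where the $Z_i$ are partial sums of independent standard exponential variables. With $i=\lceil nu\rceil$,

$$d(u)=\frac{Z_i-i}{Z_{n+1}}+\frac in\Big(\frac n{Z_{n+1}}-1\Big)+\Big(\frac in-u\Big).$$

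Outside an event of probability $Cn^{-3}$, we have $|Z_{n+1}/n-1|\le C\sqrt{\ln n/n}$. As $1/n\le h\le n^{-c_0}$, it follows that

$$\operatorname{osc}_Id\le C(1+\zeta_I)\sqrt{h/n},\qquad\zeta_I=(nh)^{-1/2}\operatorname{osc}_I\big(Z_{\lceil nu\rceil}-\lceil nu\rceil\big).$$

The $\zeta_I$ depend on disjoint sets of increments, so they are independent. Their moments of each order are uniformly bounded, by the inequalities of Doob and Rosenthal [22]. Rosenthal's inequality then gives

$$\mathbb E\Big|h\sum_I(\zeta_I^2-\mathbb E\zeta_I^2)\Big|^{2l}\le C_lh^l\qquad\text{for every integer }l\ge1.$$

Take $l\ge3/c_0$, and apply Markov's inequality and a union bound over $j$. With probability at least $1-Cn^{-2}$, we have $\|d\|_\infty\le b$ and

$$\sum_Ih\,(\operatorname{osc}_Id)^2\le Ch/n\qquad\text{for all }j\text{ in the range}. \tag{5.6}$$

We work on this event.

*Oscillation of $Q_n-Q$.* Let $u_I$ be the left endpoint of $I$. Let $W_I$ be the oscillation of $g$ on the $b$-neighbourhood of $I$ in $[0,1]$. For $u\in I$,

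$$|Q_n(u)-Q(u)-g(u_I)d(u)|\le bW_I .$$

Hence $O_I:=\operatorname{osc}_I(Q_n-Q)\le\|g\|_\infty\operatorname{osc}_Id+2bW_I$.

Since $h\ge n^{-1/2}$, the neighbourhood is covered by $O(\sqrt{\ln n})$ adjacent intervals of $\mathcal D_j$. So (5.5) gives

$$b\Big(\sum_IhW_I^2\Big)^{1/2}\le C_Mn^{-1/2}h^{s'}\ln n .$$

For large $n$ this is at most $\sqrt{h/n}$, because $s'>1/2$ and $h\le n^{-c_0}$. Together with (5.6), this yields

$$\Big(\sum_IhO_I^2\Big)^{1/2}\le C(1+\|g\|_\infty)\sqrt{h/n}. \tag{5.7}$$

*Construction.* On $I$, set

$$\tilde P(u)=Q_n(u_I)+\int_{u_I}^u(R_I+E_I).$$

Then $0\le g\le\tilde P'\le g+2E_I$ and $|\tilde P-Q_n|\le2hE_I+O_I$ on $I$.

Define $P^\circ$ on $I$ by multiplying the increment $\tilde P-Q_n(u_I)$ by the nonnegative constant that makes $P^\circ(u_I+h)=Q_n(u_I+h)$. If $\tilde P$ is constant on $I$, interpolate $Q_n$ linearly between the endpoints instead. Then $P^\circ\in\mathcal M_j$ and $|P^\circ-\tilde P|\le2hE_I+O_I$ on $I$. The bounds (5.4) and (5.7) complete the proof. □

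**Proof of Lemma 5.5.** For $|y|\le1/20$ we have $\bar f(y)\ge\mathbb P(|\xi|\le1/20)>0$. By Plancherel's identity, this region contributes at most

$$C\int|t|^{-2\beta}\delta^2|\mathcal F\psi(\delta t)|^2dt=C\delta^{2\beta+1}\int|t|^{-2\beta}|\mathcal F\psi(t)|^2dt .$$

The last integral is finite because $\psi=\Psi^{(\ell)}$ and $\ell\ge\beta$.

For $|y|>1/20$, integrate by parts $\ell$ times and use (A2) with $\varepsilon=1/40$:

$$|f_\xi*\psi(\cdot/\delta)(y)|\le C\delta^{\ell+1}\sup_{0\le x\le\delta}|f_\xi^{(\ell)}(y-x)|\le C\delta^{\ell+1}\bar f(y).$$

As $\bar f$ is integrable, this region contributes at most $C\delta^{2\ell+2}\le C\delta^{2\beta+1}$. □

### 5.3. Proofs of the main results

For $v\in\{2\beta,\nu\}$, let $h_v=(\sigma^v/n)^{1/(vs+2\beta+1)}$. When $\sigma>0$, it solves $\sigma(nh^{2\beta+1})^{-1/v}=h^s$. With $h_0=n^{-1/(2s+1)}$, we have

$$\varphi_n(\sigma)=h_0^s+\min(h_{2\beta},h_\nu)^s .$$

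**Proof of Theorem 3.1.** Fix $j\in\mathcal J$ and let $P^*$ minimise $\|P-Q_n\|_2$ over $\mathcal N_j$. We work on the event of Lemma 5.3.

Let $P\in\mathcal N_j$. Apply the upper bound of Lemma 5.2 to $(P^*,P)$ and the lower bound to $(P,P^*)$. In both cases, the error term involves only $|Q_n-P^*|$. Moreover, $\sum_DD(x-D/8)_+\le16x^2$ for $x\ge0$, and $t^{-\gamma/3}$ is summable over dyadic $t\ge1$. Therefore

$$T(P^*,P)\le-\frac1{32}\sum wD^2+32\|Q_n-P^*\|_2^2+C\Delta_j^2,$$

where the sum runs over the levels and both orderings of the pair.

Each $I$ with $D_I\ge2\Delta_j$ contributes exactly one selected cell to this sum. Hence

$$\|P-P^*\|_2^2\le\sum_IhD_I^2\le4\Delta_j^2+64N^2\sum wD^2 .$$

With $\mathcal E=\|Q_n-P^*\|_2^2+\Delta_j^2$, we conclude that

$$T(P^*,P)\le-c\|P-P^*\|_2^2+C\mathcal E\qquad\text{for all }P\in\mathcal N_j .$$

Since $T$ is antisymmetric, (2.3) gives

$$c\|\hat Q_j-P^*\|_2^2-C\mathcal E\le T(\hat Q_j,P^*)\le\max_PT(\hat Q_j,P)\le\max_PT(P^*,P)\le C\mathcal E .$$

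So $\|\hat Q_j-Q_n\|_2\le C\sqrt{\mathcal E}$. The mesh of the net is $1/n\le\Delta_j$, and a union bound over $j$ ends the proof. □

**Proof of Theorem 3.2.** We work on the events of Theorem 3.1 and Lemma 5.4. For every $j\in\mathcal J$,

$$\|\hat Q_j-\tilde P\|_2\le C\big(\|P^\circ-Q_n\|_2+\|\tilde P-Q_n\|_2+\Delta_j\big).$$

The function $\hat Q_j-\tilde P$ is a polynomial of degree at most $N$ on each $I\in\mathcal D_j$. So $\|\hat g_j-\tilde P'\|_2\le C2^j\|\hat Q_j-\tilde P\|_2$. By Lemma 5.4,

$$\|\hat g_j-g\|_2\le C_22^{-js}+C_1a_j,\qquad C_1=C(1+\bar g), \tag{5.8}$$

where $C$ depends only on $N$ and the law of $\xi$, and $C_2>0$ also depends on $s$ and $M$.

The sequence $a_j$ is increasing, with bounded ratios $a_{j+1}/a_j$. At the smallest $j\in\mathcal J$, the choice of $c_0$ gives $a_j\le C2^{-jN}$. At the largest one, $a_j\ge n^{-1/4}/2$. Since $1/2<s<N$, for large $n$ there is a first $j^*\in\mathcal J$ with $C_22^{-j^*s}\le a_{j^*}$, and $j^*-1\in\mathcal J$.

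For $l\ge j^*$, (5.8) gives $\|\hat g_l-g\|_2\le(C_1+1)a_l$. If $K\ge2(C_1+1)$, then $\hat\jmath\le j^*$, and so

$$\|\hat g-g\|_2\le(K+C_1+1)\,a_{j^*}\le Ca_{j^*-1}.$$

Put $h_*=\varphi_n(\sigma)^{1/s}$. It is at least $h_0$ and at least $\min(h_{2\beta},h_\nu)$, so $a(h_*)\le2h_*^s$. If $2^{-(j^*-1)}\ge h_*$, then $a_{j^*-1}\le a(h_*)$. Otherwise, the definition of $j^*$ gives $a_{j^*-1}<C_2h_*^s$. In both cases $\|\hat g-g\|_2\le C\varphi_n(\sigma)$.

The two events fail with probability at most $Cn^{-2}$, and $\|\hat g\|_\infty\le2N^2\sqrt n$ always. Their failure thus adds at most $C/n\le C\varphi_n(\sigma)^2$ to the risk. □

**Proof of Theorem 3.3.** *A law with a peak.* Fix nonnegative $C^\infty$ functions $b_1,b_2$, symmetric about $1/2$, such that

- $b_1$ is supported in $[1/5,2/5]\cup[3/5,4/5]$ and $\int b_1=1/4$;
- $b_2$ is supported in $[0,1/5]\cup[4/5,1]$ and $\int b_2=1$.

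For $A>0$ and $\max(4A,\sigma)\le\rho\le1$, let

$$g_0=A+\rho b_1+(1-A-\rho/4)b_2,\qquad Q_0(u)=\int_0^ug_0 .$$

Then $Q_0$ maps $[0,1]$ onto itself, and $\|g_0\|_{B^s_{r,q}}\le M_0-1$ for some $M_0$ not depending on $A$ or $\rho$.

The corresponding density $f_0$ equals $1/A$ on the peak $Q_0([2/5,3/5])=[1/2-A/10,\ 1/2+A/10]$. It is at least $c/\rho$ on $Q_0([1/5,4/5])$, which contains $[1/2-\rho/8,\ 1/2+\rho/8]$. The first term of $g_0$ creates the peak, and the second provides surrounding mass whose noise will hide changes in the peak.

*Perturbations.* Let $h\le1/10$ and $a=c_1h^s\le A/2$, where $c_1$ is a small constant. Put $\alpha=a/A$. Place $n_h=\lfloor1/(5h)\rfloor$ adjacent intervals $[u_i,u_i+h]$ in $[2/5,3/5]$, and set $x_i=Q_0(u_i)$. For $\omega\in\{0,1\}^{n_h}$, define

$$f_\omega(x)=f_0(x)+\frac\alpha A\sum_i\omega_i\,\psi\Big(\frac{x-x_i}{Ah}\Big).$$

As $\int\psi=0$, this is a density, and $f_\omega\ge f_0/2$.

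Its quantile density $g_\omega$ agrees with $g_0$, except on the intervals $[u_i,u_i+h]$ with $\omega_i=1$. There it equals $A\,\Gamma_\alpha((u-u_i)/h)$, where $\Gamma_\alpha$ is the derivative of the inverse of $x\mapsto x+\alpha\int_0^x\psi$.

The function $\Gamma_\alpha-1$ has compact support in $(0,1)$. It is smooth jointly in its argument and in $\alpha\in[0,1/2]$, and it vanishes for $\alpha=0$. Its derivatives of orders $0$ to $N$ are therefore $O(\alpha)$. Consequently,

$$\omega_N(g_\omega-g_0,t)_r\le Ca\min(1,t/h)^N,\qquad\|g_\omega-g_0\|_{B^s_{r,q}}\le Cah^{-s}=Cc_1 .$$

For small $c_1$, all these laws belong to $\mathcal G^s_{r,q}(M_0)$. When $\omega_i=1$, a change of variable gives

$$\int_{u_i}^{u_i+h}|g_\omega-g_0|\,du=\int_{x_i}^{x_i+Ah}|1-Af_\omega|\,dx=ah\|\psi\|_1. \tag{5.9}$$

*Divergences.* Let $\omega$ and $\omega'$ differ only in coordinate $i$. Let $\chi^2$ be the chi-square divergence between the two laws of $Y_1$. It is at most the divergence between the laws of $X_1$, so

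$$\chi^2\le2\alpha^2h. \tag{5.10}$$

For $\sigma>0$, we claim that also

$$\chi^2\le C\,\frac\rho A\,\alpha^2h\,\delta^{2\beta}=C\rho\,a^2A^{2\beta-3}h^{2\beta+1}\sigma^{-2\beta},\qquad\delta=\frac{Ah}\sigma. \tag{5.11}$$

If $\delta>1/40$, this follows from (5.10), since $\rho\ge A$.

Suppose that $\delta\le1/40$. The interval $[x_i-\sigma/10,\ x_i+\sigma/10]$ is contained in $[1/2-\rho/8,\ 1/2+\rho/8]$. So both densities of $Y_1$ at $y$ are at least $(c/\rho)\bar f((y-x_i)/\sigma)$. Their difference is

$$\pm\frac\alpha A\,\big(f_\xi*\psi(\cdot/\delta)\big)\Big(\frac{y-x_i}\sigma\Big).$$

Lemma 5.5 gives $\chi^2\le C\rho(\alpha/A)^2\sigma\delta^{2\beta+1}$, which is (5.11).

*Reduction to testing.* Suppose that $n\chi^2\le1/2$ for all such pairs. By Pinsker's inequality, the laws of the whole sample are then at total variation distance at most $1/2$. Assouad's argument [24, Section 2.7.2] and (5.9) show that every estimator satisfies

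$$\max_\omega\mathbb E_\omega\|\tilde g-g_\omega\|_1\ge\frac14n_h\,ah\|\psi\|_1\ge c\,h^s. \tag{5.12}$$

*Choice of the parameters.* First take $h=h_0$, $A=1/4$ and $\rho=1$. By (5.10), $n\chi^2\le Cc_1^2$. For small $c_1$, (5.12) gives the first term of $\varphi_n(\sigma)$.

Next let $\sigma>0$ and $h=\min(h_{2\beta},h_\nu)$, which tends to zero uniformly in $\sigma\le1$. Choose

$$(A,\rho)=\begin{cases}\big(2a,\ \max(8a,\sigma)\big),&\text{if }\sigma\le a\text{ or }\beta\ge3/2,\\[2pt] \big(\max(2a,\sigma/4),\ \max(8a,\sigma)\big),&\text{otherwise.}\end{cases}$$

These choices are admissible for large $n$. By (5.11), $\chi^2/h^{2\beta+1}$ is at most

- $C(a/\sigma)^{2\beta}$ if $\sigma\le a$;
- $C(a/\sigma)^{2\beta-1}$ if $a<\sigma$ and $\beta\ge3/2$;
- $C(a/\sigma)^2$ if $a<\sigma$ and $\beta<3/2$, since $A$ and $\rho$ are then of order $\sigma$.

In all cases,

$$n\chi^2\le C\max_{v\in\{2\beta,\nu\}}nh^{2\beta+1}(a/\sigma)^v\le Cc_1^2,$$

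because $h\le h_v$ for both values of $v$. Now (5.12) gives the second term of $\varphi_n(\sigma)$. □

**Proof of Corollary 3.1.** The first assertion follows from Theorems 3.2 and 3.3 and Jensen's inequality.

For the second, $h_v=O(h_0)$ if and only if $\sigma=O(h_0^{\,s+2(\beta-s)/v})$. The minimum of $h_{2\beta}$ and $h_\nu$ is thus $O(h_0)$ exactly when $\sigma=O(h_0^\vartheta)$, where $\vartheta$ is the smaller of the two exponents. As $\nu<2\beta$, this is the stated value. □

**Proof of Corollary 3.2.** Theorem 3.3 applies for every $\beta>1$. As $\beta\to\infty$, the exponents of both terms in the minimum in (1.2) tend to $\tau s/(s+1)$. This proves the lower bound.

For the upper bound, let $Q_n^Y$ be the empirical quantile function of the $Y_i$. Let $\tilde g_j$ be the piecewise derivative of its orthogonal projection on the piecewise polynomials of degree at most $N$ on $\mathcal D_j$. Sorting contracts the Euclidean distance, so

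$$\|Q_n^Y-Q_n\|_2^2\le\frac{\sigma^2}n\sum_{i=1}^n\xi_i^2 .$$

Choose $j$ with $h\asymp\max(h_0,\sigma^{1/(s+1)})$. Lemma 5.4 applies with a suitable $c_0>0$. On its event,

$$\|\tilde g_j-g\|_2\le Ch^{-1}\|Q_n^Y-\tilde P\|_2+C_Mh^s .$$

Off this event, which is independent of the errors, we use $\|\tilde g_j\|_2\le Ch^{-1}\|Q_n^Y\|_2$. Altogether,

$$\mathbb E\|\tilde g_j-g\|_2^2\le C\Big(h^{2s}+\frac1{nh}+\frac{\sigma^2}{h^2}\Big)\le C\big(n^{-s/(2s+1)}+\sigma^{s/(s+1)}\big)^2 .$$

This is the required upper bound. □
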